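# A Memoryless Low Complexity Interior-Point Algorithm That Needs No Centered Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's low complexity algorithm for linear programming keeps only its current primal iterate. It attains precision $t$ in $O(\sqrt n\,t)$ iterations, provided the initial point is sufficiently central. We give a randomized algorithm of the same kind, using three projections per iteration on average, that needs no centrality. It attains precision $t$ with probability at least $1-2^{-t}$ in $O(\sqrt n\,t)$ iterations from every strictly feasible $x^0$ whose optimality gap is at most $2^t$ and for which some optimal solution is componentwise at most $2^tx^0$. From such points, with $t=O(\ln n)$, Todd's algorithm can need $\Omega(n)$ iterations. Any method whose steps are nonnegative combinations of the affine-scaling and centering directions, and at most double each variable, can need $\Omega((n/\ln n)^{2/3})$. We also give a deterministic variant with $O(\ln n)$ projections per iteration, a variant that retains Todd's guarantee, and an extension to self-concordant barriers.

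## 1. Introduction

Interior-point methods can be grouped by what they carry from one iteration to the next besides a primal point:

i) barrier methods carry a path parameter, as in Renegar [14], and when started far from the central path they also carry the initial gradient, as in Nesterov and Nemirovskii [11, 12] and Dvurechensky and Nesterov [5];

ii) potential-reduction and primal-dual methods carry a lower bound or a dual iterate, as in Ye [19] and Ye, Todd and Mizuno [20]; and

iii) *memoryless* methods carry nothing, as in Dikin's affine-scaling algorithm [4] and the algorithms of Todd [17] and of Renegar and Sondjaja [15].

The first two groups contain methods that need only order $\sqrt n$ iterations per digit, both to gain precision and to recover from a poor start. In the third group, the bounds of this order that we know of require a well-centered start. Renegar and Sondjaja begin in a neighborhood of the central path. Todd's main theorem assumes a dual slack $s^0>0$ with $\phi(x^0,s^0)=O(\sqrt n\,t)$, where

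$$\phi(x,s):=\sqrt n\,\ln(x^Ts)+\sum_j\ln\frac{x^Ts/n}{x_js_j}.\tag{1}$$

The $n$ terms of the sum must therefore average $O(t/\sqrt n)$. If each term is only known to be $O(t)$, his analysis gives $O(nt)$ iterations. We know of no better bound in that situation for a memoryless method with a constant number of projections per iteration.

We reduce this bound to $O(\sqrt n\,t)$ with a randomized method. For every strictly feasible $x^0$ and every optimal solution $z$, its iterates satisfy

$$\mathbb E[c^Tx^k-c^Tz]\le\Big(1-\frac1{100\sqrt n}\Big)^k(c^Tx^0-c^Tz)\Big(1+\frac1{4n}\sum_j\frac{z_j}{x^0_j}\Big).$$

The optimal set may be unbounded, so the central path need not exist.

Most primal methods, including Todd's and the centered affine-scaling method of Barnes, Chopra and Jensen [2], move along combinations of the affine-scaling and centering directions; see den Hertog and Roos [6]. We add a third, random direction, and we show that the gain is real. From starting points where our method needs $O(\sqrt n\ln n)$ iterations to halve the gap, Todd's can need $\Omega(n)$. Nonnegative combinations of the two classical directions can need $\Omega((n/\ln n)^{2/3})$ steps, however the coefficients are chosen, if no step more than doubles a variable.

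Several ingredients come from earlier work. We use the Legendre coordinates of Bayer and Lagarias [3]. The ideal move that we imitate stays on a surface of analytic centers in the sense of [12]. Higher-order corrections to affine-scaling steps appear in Monteiro, Adler and Resende [9]. Removing bias by random truncation is a standard Monte Carlo device; see Rhee and Glynn [16] and, in optimization, Asi et al. [1]. Sums of ratios $z_j/x_j$ are familiar from central path estimates such as those of Vavasis and Ye [18]. Our contributions are a step that is exactly unbiased in Legendre coordinates, an explicit primal potential function that contracts in expectation at every interior point, and the lower bounds.

As in [17], the parameter $t$ measures both the precision and the quality of the start. We count iterations and projections in exact arithmetic. Our improvement concerns memoryless methods. We do not lower the exponent $1/2$ attained in groups i) and ii), nor the best arithmetic bounds for linear programming, for which see Jiang, Kyng and Zöcklein [7].

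Section 2 states the algorithm and section 3 analyzes it. Section 4 gives two variants and the extension to general barriers. The guarantee for the second variant contains Todd's complexity bound as a special case. Section 5 proves the lower bounds.

## 2. The basic algorithm

The problem is

$$(P)\qquad\min\ c^Tx,\qquad Ax=b,\quad x\ge0,$$

with $x\in\mathbb R^n$. Write $F(P)$ for its feasible region, $F_+(P)$ for the set of positive feasible points, and $v(P)$ for its optimal value. We are given $x^0\in F_+(P)$. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

At $x\in F_+(P)$, let $X:=\operatorname{diag}(x)$ and let $P_x$ be the orthogonal projection onto the null space of $AX$. Put

$$c_P:=P_xXc,\qquad e_P:=P_xe,\qquad\sigma(x):=\|c_P\|=\max\{c^Th:\ Ah=0,\ \|X^{-1}h\|\le1\}.$$

The affine-scaling direction is $-c_P$ and the centering direction is $e_P$. We exclude the case of an objective that is constant on $F(P)$, so $\sigma(x)>0$ everywhere.

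We start from the combination

$$p:=\theta e_P-\tau c_P,\qquad\theta:=\frac1{100\sqrt n},\qquad\tau:=\frac1{15\,\sigma(x)}.\tag{2}$$

A scaled step $u$ leads to the point $X(e+u)$. Its effect on the reciprocals of the variables is given by

$$\frac e{e+u}=e-u+r(u),\qquad r(u):=\frac{u^2}{e+u}.\tag{3}$$

The iteration compensates for the remainder $r(u)$ on average.

**Step 1.** Set $u:=p$.

**Step 2.** Toss a fair coin until it first shows tails. After each head, replace $u$ by $p+2P_x\,r(u)$.

**Step 3.** Move to $x_+:=X(e+u)$.

The expected number of heads is one. An iteration thus applies $P_x$ to three vectors on average, and only $x_+$ is passed on.

## 3. Analysis

Fix any $z\in F(P)$; it is used only in the analysis. Define

$$\Delta(x):=c^Tx-c^Tz,\qquad R(x):=\sum_j\frac{z_j}{x_j},\qquad W(x):=\max\{\Delta(x),0\}\,\big(R(x)+4n\big).$$

We will show that $W$ contracts in expectation by the factor $1-\theta$. The first lemma explains the coin tossing. We state it for a general projection because we need that form in section 4.

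**Lemma 1.** Let $\Pi$ be an orthogonal projection, and let $p=\Pi p$ satisfy $\|p\|\le7/90$. Generate $u$ by Steps 1 and 2 with $\Pi$ in place of $P_x$. Then always

$$\Pi u=u,\qquad\|u-p\|\le\tfrac1{45},\qquad\|u\|\le\tfrac1{10},\qquad\|r(u)\|_1\le\tfrac1{90},$$

and

$$\Pi\,\mathbb E\Big[\frac e{e+u}\Big]=\Pi e-p.\tag{4}$$

*Proof.* Let $u^0:=p$ and $u^{i+1}:=p+2\Pi r(u^i)$. All these vectors lie in the range of $\Pi$. If $\|u^i\|\le1/10$, then

$$\|r(u^i)\|\le\|r(u^i)\|_1\le\frac{\|u^i\|^2}{1-\|u^i\|}\le\frac1{90}.$$

Hence $\|u^{i+1}-p\|\le1/45$ and $\|u^{i+1}\|\le1/10$, and the bounds follow by induction.

The procedure returns $u^i$ with probability $2^{-i-1}$, so

$$\mathbb Eu=p+\sum_{i\ge0}2^{-i-2}\cdot2\Pi r(u^i)=p+\Pi\,\mathbb Er(u).$$

Taking expectations in (3) and applying $\Pi$ gives (4). ∎

The vector (2) has norm at most $1/100+1/15<7/90$. So the lemma applies, and $x_+\in F_+(P)$. In the next two lemmas, expectations are conditional on $x$, and $\sigma$, $\Delta$, $R$ denote values at $x$.

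**Lemma 2.** We always have $\Delta(x_+)\le\Delta-\sigma/30$. Moreover,

$$\mathbb ER(x_+)\le(1-\theta)R-\frac{\Delta}{15\sigma}+\frac{\sqrt n}8.\tag{5}$$

*Proof.* By (2) and Lemma 1,

$$c^T(x_+-x)=c_P^Tu\le\sigma\Big(\frac1{100}-\frac1{15}+\frac1{45}\Big)\le-\frac\sigma{30}.$$

Let $w:=X^{-1}z-e$. Then $P_xw=w$, $e^Tw=R-n$ and $c_P^Tw=-\Delta$. Also

$$R(x_+)=w^T\frac e{e+u}+n-\sum_j\frac{u_j}{1+u_j}.\tag{6}$$

By (4), the first term has expectation

$$w^T(e_P-p)=(1-\theta)(R-n)-\tau\Delta.$$

The last sum in (6) has absolute value at most $\sqrt n\,\|u\|/(1-\|u\|)\le\sqrt n/9$. Since $\theta n+\sqrt n/9\le\sqrt n/8$, we obtain (5). ∎

Thus a small ratio $\Delta/\sigma$ gives a large relative decrease in $\Delta$, while a large ratio gives a decrease in $R$. The product $W$ benefits in both cases.

**Lemma 3.** For every $x\in F_+(P)$, we have $\mathbb EW(x_+)\le(1-\theta)W(x)$.

*Proof.* If $\Delta\le\sigma/30$, then $W(x_+)=0$ by Lemma 2. Otherwise let $\kappa:=\Delta/\sigma>1/30$ and $S:=\mathbb ER(x_+)+4n$. Since $S\ge4n$, Lemma 2 yields

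$$\frac{\mathbb EW(x_+)}\Delta\le\Big(1-\frac1{30\kappa}\Big)S\le S-\frac{2n}{15\kappa}\le(1-\theta)R+4n+\frac{\sqrt n}8-\frac1{15}\Big(\kappa+\frac{2n}\kappa\Big).$$

Now $\kappa+2n/\kappa\ge2\sqrt{2n}$, and

$$\frac{2\sqrt2}{15}>0.18>\frac18+\frac1{25}.$$

As $4n\theta=\sqrt n/25$, we conclude that $\mathbb EW(x_+)/\Delta\le(1-\theta)(R+4n)$. ∎

We can now state the main result.

**Theorem 1.** Let $x^0\in F_+(P)$. The algorithm of section 2 generates points of $F_+(P)$ with decreasing objective values. For every $z\in F(P)$ with $c^Tz\le c^Tx^0$ and every $k$,

$$\mathbb E\max\{\Delta(x^k),0\}\le(1-\theta)^k\,\Delta(x^0)\Big(1+\frac{R(x^0)}{4n}\Big).\tag{7}$$

In particular, suppose that $t\ge1$, that $c^Tx^0-v(P)\le2^t$, and that some optimal solution $z$ satisfies $\frac1n\sum_jz_j/x^0_j\le2^t$. Then for $k\ge300\sqrt n\,t$, with probability at least $1-2^{-t}$,

$$c^Tx^k-v(P)\le2^{-t}.$$

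*Proof.* Iterating Lemma 3 and using $W\ge4n\max\{\Delta,0\}$ gives (7). Under the further hypotheses, the right-hand side of (7) is at most $2^{2t}\exp(-3t)\le2^{-2t}$. Markov's inequality completes the proof. ∎

To compare with (1), let $s^0>0$ be a dual slack, meaning that $c-s^0$ lies in the row space of $A$. If $z\in F(P)$ and $c^Tz\le c^Tx^0$, then $z^Ts^0\le(x^0)^Ts^0$. Therefore

$$\frac1n\sum_j\frac{z_j}{x_j^0}\le\max_j\frac{(x^0)^Ts^0/n}{x^0_js^0_j}.\tag{8}$$

So it is enough that $\ln((x^0)^Ts^0)$ and each term of the sum in (1) be at most $O(t)$. For a solvable problem with integer data of length $L$, any feasible point with components between $2^{-O(L)}$ and $2^{O(L)}$ gives $O(\sqrt nL)$ iterations.

## 4. Refinements

Our first variant removes the randomness, at the cost of more applications of the same projection. With $p$ as in (2), set

$$u^0:=0,\qquad u^{i+1}:=p+P_xr(u^i),\qquad u:=u^m,\qquad m:=\lceil\log_4(20\sqrt n)\rceil.$$

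**Theorem 2.** For this deterministic memoryless variant, (7) holds without the expectation and with $1-\theta/2$ in place of $1-\theta$.

*Proof.* The norm bounds of Lemma 1 hold by the same induction. On the ball of radius $1/10$, the map $r$ is Lipschitz with constant $(10/9)^2-1<1/4$. Hence $\epsilon:=r(u^m)-r(u^{m-1})$ satisfies $\|\epsilon\|\le4^{-m}/10\le\theta/2$. By (3),

$$P_x\frac e{e+u}=e_P-p+P_x\epsilon.$$

Since $\|w\|\le R+\sqrt n$, the right-hand side of (5) increases by at most $\theta R/2+1/200$. The proof of Lemma 3 now gives $W(x_+)\le(1-\theta/2)W(x)$, because $1/8+1/200+1/50<0.18$. ∎

Todd's hypothesis allows a few terms of the sum in (1) to be as large as $\sqrt n\,t$, and Theorem 1 does not give $O(\sqrt n\,t)$ iterations for all such points. Our second variant covers them as well. For it we assume, as in [17], that the optimal set is nonempty and bounded.

Let $\Pi$ be the orthogonal projection onto $\{u:AXu=0,\ c_P^Tu=0\}$. The constant-cost centering direction is

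$$d:=\Pi e=e_P-\alpha c_P,\qquad\alpha:=c_P^Te/\|c_P\|^2.$$

Write $\lambda:=\|d\|$. Todd's algorithm takes $u=0.2\,d/\lambda$ if $\lambda\ge0.3$, and $u=-0.2\,c_P/\|c_P\|$ otherwise. We change only the first case.

**Case 1:** $\lambda\ge0.3$. Generate $u$ as in Lemma 1, with this $\Pi$ and $p:=d/(15\lambda)$.

**Case 2:** $\lambda<0.3$. Set $u:=-0.2\,c_P/\|c_P\|$.

Let $B(x):=-\sum_j\ln x_j$, and let $\psi(x)$ be the minimum of $\phi(x,s)$ over positive dual slacks $s$. We use three known facts.

* (F1) The minimum defining $\psi$ is attained, $\psi(x)\ge\sqrt n\ln(c^Tx-v(P))$, and a Case 2 step reduces $\psi$ by at least $0.02$ [17, section 3].
* (F2) If $\|u\|<1$, then $B(X(e+u))\le B(x)-e^Tu+\|u\|^2/(2(1-\|u\|))$; see [19].
* (F3) Let $f$ be $B$ plus a linear function, restricted to an affine subspace through $x$. Suppose its scaled projected gradient at $x$ has norm $\lambda<1$. Then $f$ has a minimizer $x^*$, with $f(x)-f(x^*)\le-\lambda-\ln(1-\lambda)$ and $\|X^{-1}x^*-e\|\le\lambda/(1-\lambda)$ [10, section 4.1].

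Put $\Delta_0:=c^Tx^0-v(P)$ and

$$\rho:=\max\Big\{\frac1n\sum_j\frac{z_j}{x^0_j}:\ z\in F(P),\ c^Tz\le c^Tx^0\Big\}\ge1.\tag{9}$$

Note that (8) bounds $\rho$ too.

**Theorem 3.** Suppose the optimal set is nonempty and bounded, and apply the second variant from $x^0\in F_+(P)$.

(a) Every iteration reduces $\psi$ by at least $0.0075$. Hence, if $\phi(x^0,s^0)=O(\sqrt n\,t)$ for some dual slack $s^0>0$, then $c^Tx^k-v(P)\le2^{-t}$ after $O(\sqrt n\,t)$ iterations, whatever the coins show.

(b) For every $x^0$ and $0<\varepsilon\le\Delta_0$, the expected number of iterations until $c^Tx^k-v(P)\le\varepsilon$ is $O(\sqrt n\ln(2n\rho\Delta_0/\varepsilon))$.

*Proof.* In Case 1, Lemma 1 gives $e^Tu=d^Tu\ge\lambda/15-\lambda/45=2\lambda/45$. By (F2),

$$B(x_+)-B(x)\le-\frac{2\lambda}{45}+\frac1{180}\le-\frac\lambda{40}\le-0.0075.\tag{10}$$

The cost is unchanged, and so is $x^Ts$ for each dual slack $s$. Thus $\phi(\cdot,s)$ falls by the same amount as $B$. Together with (F1), this proves (a).

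For (b), let $y(x)$ minimize $B$ over the points of $F_+(P)$ that have the same cost as $x$. It exists because this set is bounded. Let $\Psi(x):=B(x)-B(y(x))\ge0$. We count three kinds of iterations.

*Iterations before the first occurrence of Case 2.* Let $N$ be their number, which is bounded by (10). During them $y:=y(x)$ is fixed. Put

$$G(x):=\sum_j\Big(\frac{y_j}{x_j}-1\Big)\ge\sum_j\ln\frac{y_j}{x_j}=\Psi(x).$$

Whenever Case 1 applies, (10) shows that $G(x)\ge0.0075$, so $G/(1+G)\ge1/135$. Furthermore,

$$\sum_j\frac{u_j}{1+u_j}=e^Tu-\|r(u)\|_1\ge\frac{2\lambda}{45}-\frac1{90}>0.$$

The vector $w:=X^{-1}y-e$ satisfies $\Pi w=w$ and $d^Tw=G(x)$. So (4) and (6), with $z=y$, give

$$\mathbb EG(x_+)\le\Big(1-\frac1{15\lambda}\Big)G(x).$$

By concavity of the logarithm,

$$\mathbb E\ln(1+G(x_+))\le\ln(1+G(x))-\frac1{2025\lambda}.$$

Summing, we get $\mathbb E\sum_{k<N}1/\lambda_k\le2025\ln(1+G(x^0))\le2025\ln(n\rho)$. By (10) and the arithmetic-geometric mean inequality, we always have $\sum_{k<N}\lambda_k\le40\Psi(x^0)\le40n\ln\rho$. We combine these bounds as is done for path following in [5]:

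$$N^2\le\Big(\sum_{k<N}\lambda_k\Big)\Big(\sum_{k<N}\frac1{\lambda_k}\Big).$$

Hence $\mathbb EN=O(\sqrt n\ln(n\rho))$.

*Later Case 1 iterations.* Suppose Case 2 applies at $x$. On $\{Ax=b\}$, the function $f(x'):=B(x')+\alpha c^Tx'$ has scaled projected gradient $-d$ at $x$. By (F3), $f(x)-\min f<0.057$. Since $d^Tu=0$, (F2) gives $f(x_+)\le f(x)+0.025$. Therefore

$$\Psi(x_+)=f(x_+)-f(y(x_+))<0.082.$$

By (10), at most ten consecutive Case 1 iterations follow.

*Case 2 iterations.* By the optimality of $y=y(x)$, there is a unique scalar $\eta=\eta(x)$ such that $e/y-\eta c$ lies in the row space of $A$. It changes only in Case 2. Consider such a step, and write

$$y':=y(x_+),\qquad\eta':=\eta(x_+),\qquad\gamma:=\|(y'-y)/y\|.$$

Applying (F3) to $B$ on the constant-cost subspace gives $y\le\frac{10}7x$, and hence $\sigma(y)\le\frac{10}7\sigma(x)$. Since

$$0.2\,\sigma(x)=c^T(y-y')\le\gamma\,\sigma(y),$$

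we have $\gamma\ge0.14$. Moreover,

$$(\eta'-\eta)\,c^T(y-y')=\sum_j\frac{(y_j-y_j')^2}{y_jy'_j}\ge\frac{\gamma^2}{1+\gamma}.$$

It follows that $\eta'-\eta\ge\gamma/((1+\gamma)\sigma(y))\ge0.12/\sigma(y)$.

If $Ah=0$ and $\|h/y\|\le1$, then $y-h$ is feasible and $|\eta c^Th|=|e^T(h/y)|\le\sqrt n$. Thus $\sigma(y)\le\Delta_0$ and $|\eta|\sigma(y)\le\sqrt n$, so

$$\eta'\Delta_0\ge\eta\Delta_0+0.12\max\{1,\ |\eta|\Delta_0/\sqrt n\}.\tag{11}$$

It remains to bound the range of $\eta$. For every $x'\in F(P)$,

$$\eta\,c^T(x'-y)=\sum_jx'_j/y_j-n\ge-n.$$

Let $z$ be optimal. Taking $x'=z$ shows that $\eta\Delta_0\le n\Delta_0/\varepsilon$ while the gap exceeds $\varepsilon$. The point $x'=x^0+(x^0-z)/(n\rho)$ is feasible because $z\le n\rho x^0$, and it shows that $\eta(x^0)\Delta_0\ge-n^2\rho$.

By (11), $\eta\Delta_0$ crosses $[-\sqrt n,\sqrt n]$ in $O(\sqrt n)$ Case 2 steps. Outside this interval, each such step increases it by at least the fraction $0.12/\sqrt n$ of its absolute value. So there are $O(\sqrt n\ln(2n\rho\Delta_0/\varepsilon))$ Case 2 steps. Adding the three counts proves (b). ∎

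Finally, the basic algorithm extends beyond the orthant. Let $Q$ be a closed convex set with nonempty interior that contains no line. Let $f$ be a $\nu$-self-concordant barrier for $Q$, and let $c\ne0$. Write $H_x:=\nabla^2f(x)$, and let $\|\cdot\|_x$ and $\|\cdot\|_x^*$ be the norms defined by $H_x$ and $H_x^{-1}$.

For $x\in\operatorname{int}Q$, $z\in Q$ and $\gamma:=\|u\|_x<1$, it is known [10, sections 4.1 and 4.2] that $x+u\in\operatorname{int}Q$ and

$$\|\nabla f(x)\|_x^*\le\sqrt\nu,\qquad\nabla f(x)^T(z-x)\le\nu,\qquad(1-\gamma)^2H_x\preceq H_{x+u}\preceq(1-\gamma)^{-2}H_x.\tag{12}$$

Set $\theta:=1/(100\sqrt\nu)$, $\sigma:=\|c\|_x^*$, $\tau:=1/(15\sigma)$, and

$$p:=-H_x^{-1}(\theta\nabla f(x)+\tau c),\qquad r(u):=\nabla f(x)+H_xu-\nabla f(x+u).$$

Start with $u:=p$, replace $u$ by $p+2H_x^{-1}r(u)$ after each head, and at the first tail move to $x_+:=x+u$.

**Theorem 4.** For every $x^0\in\operatorname{int}Q$ and every $z\in Q$ with $c^Tz\le c^Tx^0$, this algorithm satisfies (7) with $\nu$ in place of $n$ and $R(x):=\nu+\nabla f(x)^T(x-z)$.

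*Proof.* Integrating the Hessian bounds in (12) gives $\|r(u)\|_x^*\le\gamma^2/(1-\gamma)$. The proof of Lemma 1 then gives $\|u-p\|_x\le1/45$, $\|u\|_x\le1/10$ and $\mathbb Eu=p+H_x^{-1}\mathbb Er(u)$. As before, $c^Tu\le-\sigma/30$. By the definition of $r$,

$$\mathbb E\nabla f(x_+)=(1-\theta)\nabla f(x)-\tau c.$$

Now $R(x_+)=\nu+\nabla f(x_+)^T(x-z)+\nabla f(x_+)^Tu$, and the last term is at most $\sqrt\nu/9$ by (12). This gives (5) with $\nu$ for $n$. Since $R\ge0$ by (12), the proof of Lemma 3 applies unchanged. ∎

This covers semidefinite programming. It also applies to the barrier of Lee and Sidford [8], given exact derivatives. For a polytope, that barrier replaces $n$ by the dimension times a polylogarithmic factor.

## 5. Worst-case results

We now show that Todd's algorithm, and a large class of methods built from the same two directions, cannot match Theorem 1. Call $u$ a *two-direction step* if $e+u>0$ and

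$$u=\beta_1e_P-\beta_2c_P,\qquad\beta_1,\beta_2\ge0,\qquad\|u\|_\infty\le1.$$

Subject to the length restriction, this includes affine-scaling steps, primal barrier steps for any barrier parameter, and scaled gradient steps for a primal potential function with any valid lower bound. The coefficients may be chosen with full knowledge of the problem and of the past.

Our examples are polygons circumscribed about a parabola. Powell [13] used polygons around a circle to slow down Karmarkar's algorithm.

Let $a$ be a large integer, let $D:=(\ln a)^2$, and let $K\ge a^2$ be an integer. For $y\in\mathbb R^2$, let $x$ consist of the following $(a+2)K+2$ slacks:

* $\ell_j:=y_2-2jy_1+j^2$, for $j=-K,\dots,K$;
* $aK$ copies of $y_1+2K$;
* $T:=2K^2-y_2$.

The image of the injective affine map $y\mapsto x$ can be written as $\{x:Ax=b\}$. The objective is to minimize $-y_1$, which up to a constant is a linear function of $x$.

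Feasible points satisfy $0\le y_2\le2K^2$ and $|y_1|\le3K/2$, and the optimal point is $(3K/2,2K^2)$. We start at $y=(0,1)$. Every slack is at least $1$ there and at most $6K^2$ on the feasible region. Hence

$$z\le6K^2x^0\quad\text{for all }z\in F(P).\tag{13}$$

Put $\delta:=y_2-y_1^2$ and $q_j:=j-y_1$, so that $\ell_j=\delta+q_j^2$. Write a displacement of $y$ as $(\xi,\ \zeta+2y_1\xi)$. It changes $\ell_j$ by $\zeta-2q_j\xi$, and it changes $\delta$ to

$$\delta_+=\delta+\zeta-\xi^2.\tag{14}$$

The copies of $y_1+2K$ push the iterate sideways, and the term $-\xi^2$ then keeps it near the boundary. We work in the region

$$|y_1|\le K/2,\qquad\delta\le D,\tag{15}$$

where $T\ge K^2$.

**Lemma 4.** There is an absolute constant $C$ such that, for all sufficiently large $a$, every two-direction step from an interior point satisfying (15) has the following properties.

(i) $|\xi|\le\frac52\sqrt D$ and $\delta_+\le2\delta+\frac12$.

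(ii) If $\delta\ge D/3$, then $|\zeta|\le C\sqrt D\,|\xi|/a$ and $\|u\|^2\le C\xi^2/\sqrt D$.

*Proof.* Choose indices with $q_i\in[-2\sqrt D,-\sqrt D]$ and $q_j\in[\sqrt D,2\sqrt D]$. Both slacks are at most $5D$, so each changes by at most $5D$. Their changes differ by $2(q_j-q_i)\xi$, and therefore $4\sqrt D|\xi|\le10D$. Next, the index $j$ nearest to $y_1$ has $\ell_j\le\delta+1/4$. Its new slack is at least $\delta_+$ and at most $2\ell_j$. This proves (i).

For (ii), write $u=M(\xi,\zeta)^T$, where the three kinds of rows of $M$ are

$$\frac{(-2q_j,\,1)}{\ell_j},\qquad\frac{(1,\,0)}{y_1+2K},\qquad\frac{(-2y_1,\,-1)}T.$$

The range of $M$ is the null space of $AX$. With $H:=M^TM$ and $g:=M^Te$, multiplying the definition of $u$ by $M^T$ gives

$$H_{11}\xi+H_{12}\zeta=\beta_1g_1+\beta_2,\qquad H_{12}\xi+H_{22}\zeta=\beta_1g_2.\tag{16}$$

All implied constants below are absolute. Since $D/3\le\delta\le D$ and $K\ge a^2$, comparing sums with integrals gives

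$$\begin{aligned}
H_{11}&=\sum_j\frac{4q_j^2}{\ell_j^2}+\frac{aK}{(y_1+2K)^2}+\frac{4y_1^2}{T^2}=O(D^{-1/2}),\\
H_{22}&=\sum_j\frac1{\ell_j^2}+\frac1{T^2}=\Theta(D^{-3/2}),\\
g_2&=\sum_j\frac1{\ell_j}-\frac1T=O(D^{-1/2}).
\end{aligned}$$

The sum $\sum_j2q_j/\ell_j$ differs by $O(D^{-1/2})$ from the corresponding integral. That integral equals $\ln\frac{\delta+(K-y_1)^2}{\delta+(K+y_1)^2}$, which is at most $\ln9$ in absolute value. Thus

$$g_1=\frac{aK}{y_1+2K}-\sum_j\frac{2q_j}{\ell_j}-\frac{2y_1}T\ge\frac{2a}5-O(1)\ge\frac a3.$$

For $H_{12}=-\sum_j2q_j/\ell_j^2+2y_1/T^2$ we need more cancellation. Poisson summation gives

$$\sum_{j\in\mathbb Z}\frac1{\delta+(j-y_1)^2}=\frac\pi{\sqrt\delta}\Big(1+2\sum_{k\ge1}\exp(-2\pi k\sqrt\delta)\cos(2\pi ky_1)\Big).$$

Differentiating in $y_1$ and using $2\pi\sqrt\delta\ge3\ln a$, we find $\sum_{j\in\mathbb Z}2q_j/\ell_j^2=O(a^{-3})$. The terms with $|j|>K$ total $O(K^{-2})$, and $2y_1/T^2=O(K^{-3})$. Hence $H_{12}=O(a^{-3})$.

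Because $\beta_2\ge0$, the first equation of (16) yields

$$0\le\beta_1\le\frac3a\big(H_{11}|\xi|+|H_{12}||\zeta|\big).$$

Substituting in the second gives

$$|\zeta|\le O\big(\sqrt D/a+D^{3/2}a^{-3}\big)|\xi|+O(Da^{-4})|\zeta|.$$

For large $a$ this is the first claim of (ii). In particular $|\zeta|\le|\xi|$. All entries of $H$ are $O(D^{-1/2})$, so $\|u\|^2=(\xi,\zeta)H(\xi,\zeta)^T=O(\xi^2/\sqrt D)$. ∎

**Theorem 5.** Each of the following holds for infinitely many $n$, for a problem with a nonempty bounded optimal set and a starting point with $1\le\Delta_0\le n$ and $\rho\le6n^2$.

(a) Every sequence of two-direction steps needs $\Omega((n/\ln n)^{2/3})$ steps to bring the optimality gap below $\frac23\Delta_0$.

(b) Todd's algorithm leaves the objective value unchanged for its first $\Omega(n)$ iterations.

*Proof.* For (a), take $K:=\lceil a^2\ln a\rceil$. Then $n=\Theta(a^3\ln a)$ and $\Delta_0=3K/2$, and (13) bounds $\rho$.

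Consider a step from a point satisfying (15). If $\delta<D/3$, then $\delta_+\le3D/4$ by Lemma 4(i). Otherwise (14) and Lemma 4(ii) give

$$\delta_+-\delta\le\frac{C\sqrt D}a|\xi|-\xi^2\le\frac{C^2D}{4a^2}.$$

So each step raises $\max\{\delta,3D/4\}$ by at most $C^2D/(4a^2)$, and it changes $y_1$ by at most $\frac52\sqrt D$. Therefore (15) persists for at least

$$\big\lfloor\min\{a^2/C^2,\ K/(5\sqrt D)\}\big\rfloor=\Omega(a^2)=\Omega((n/\ln n)^{2/3})$$

steps. Throughout these steps the gap is at least $K=\frac23\Delta_0$.

For (b), fix a sufficiently large $a$ and let $K$ grow. Add a variable $\omega\ge0$ that appears in no equation, start it at $1$, and take $\omega$ as the objective. Then $n=\Theta(K)$ and $\Delta_0=1$, and (13) again bounds $\rho$. The constant-cost centering direction $d$ has zero $\omega$-component, and its other components form the centering direction of the polygon.

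Suppose (15) holds, and let $S:=\sum_j1/\ell_j\ge1/(D+\frac14)$. Taking the inner product of $d$ with the normalized second column of $M$ gives

$$\|d\|\ge\frac{S-1/T}{S+1/T}\ge\frac12.$$

So Todd's algorithm takes a centering step. On the polygon this is a two-direction step with $\beta_2=0$ and $\|u\|=0.2$, and Lemma 4 applies.

If $\delta<D/3$, then $\delta_+\le D$ by (i). If $\delta\ge D/3$, then (ii) gives $\xi^2\ge0.04\sqrt D/C\ge1$ and $|\zeta|\le|\xi|$, so $\delta_+\le\delta$ by (14). The iterates can therefore leave (15) only through $|y_1|>K/2$. This takes at least $K/(5\sqrt D)=\Omega(n)$ iterations, none of which changes $\omega$. ∎

On both families, the algorithms of Theorems 1–3 halve the gap in $O(\sqrt n\ln n)$ iterations, in expectation for the randomized ones. Part (a) does not cover negative coefficients or steps that more than double a variable, and we do not know whether its exponent $2/3$ is sharp.
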